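\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\par\medskip}
\newenvironment{assumption}[1]{\par\medskip\noindent{\bf Assumption #1.}}{\par\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\rs}{{\rho^*}}
\newcommand{\rss}{{\rho^{**}}}
\newcommand{\rda}{{\rho^\dagger}}
\newcommand{\rout}{{\rho_{\mathrm{out}}}}
\newcommand{\cthick}{c_{\mathrm{thick}}}
\newcommand{\dthick}{\delta_{\mathrm{thick}}}
\newcommand{\hpd}{h_{P,\delta}}
\newcommand{\hdd}{h_{D,\delta}}
\newcommand{\snorm}[1]{\Vert #1\Vert}
\newcommand{\inorm}[1]{\Vert #1\Vert_\infty}
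\newcommand{\tnorm}[1]{\Vert #1\Vert_2}
\newcommand{\surv}[1]{\widehat{\mathcal C}_{#1}}
\newcommand{\symdif}{\vartriangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Short Proof of the Finite Sample Guarantees\\
for Clustering with Kernel Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steinwart, Sriperumbudur, and Thomann showed that a level scanning algorithm based on a
kernel density estimator decides whether a cluster tree splits, and that it estimates the split
level and the emerging clusters, even for discontinuous densities. We give a short,
self-contained proof of their finite sample theorem. Its geometric part reduces the algorithm
to the question of whether two fixed points are connected, and it also yields the result
behind the recursive estimation of further splits. Its probabilistic part is a single moment
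estimate, which does not need Talagrand's inequality.
\end{abstract}
\noindent\textbf{MSC2010 Subject Classification:} \textbf{Primary:} 62H30;
\textbf{Secondary:} 62G07

\section{Introduction}

In \emph{density-based clustering}, as proposed by Hartigan \cite{Ha75}, one observes a sample
from an unknown density $h$ and asks for the connected components of $\{h\geq\rho\}$. One may
fix the level $\rho$ in advance, see e.g.~\cite{RiWa10}, or one may try to recover the
\emph{cluster tree} formed by the components at all levels, see e.g.~\cite{CDKL14,WaLuRi19}.

The articles \cite{St11,SrSt12,St15} instead estimate the lowest level $\rs$ at which this tree
splits, along with the two clusters created there. Steinwart, Sriperumbudur, and Thomann
\cite{SST} extended this approach to general kernel density estimators (KDEs), to distributions
without a split, and recursively to the higher splits. Their main statistical result is the
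finite sample guarantee \cite[Theorem 5.1]{SST}, from which they derive consistency, rates, and
an adaptive choice of the bandwidth.\footnote{All numbers of and comments on results in
\cite{SST} refer to the arXiv version.} Its proof rests on two substantial theories. One is the
calculus of cell relating maps from \cite{St15} and its supplement, which compares the components
of a level set with those of its trimmed, enlarged, and estimated versions. The other is
concentration of measure, in the form of Talagrand's inequality \cite{Bo02} combined with an
expectation bound from \cite{GiGu01}.

The aim of this paper is to prove the theorem without either of them. Our proof has the
following features:
\begin{enumerate}
\item We fix one point deep inside each of the two clusters. In the relevant range of levels,
the components seen by the algorithm are exactly the components of these two points. The
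algorithm thus stops at the first level at which the points become disconnected, and the
guarantees for the split level and the clusters can be read off from this description.
\item The only topological fact we need is that a connected set cannot be distributed over
finitely many disjoint closed sets. The same fact settles the case of a single cluster. It also
gives \cite[Theorem 3.4]{SST}, on which the recursion over the splits is based.
\item Since the kernel is non-negative, the empirical second moments of its translates are
controlled by the very deviation we wish to bound. Symmetrization and chaining therefore give a
quadratic inequality for each moment of this deviation, and Markov's inequality turns its
solution into the required tail bound.
\end{enumerate}
No result of \cite{St15,SST} is used, and all conclusions are obtained with their original
constants. We do make two hypotheses explicit that are tacit in \cite[Theorem 5.1]{SST}, one on
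the start level and one on the norm, and we show that neither can be dropped.

Section \ref{sec:prelim} describes the setting. The geometric results are stated in Section
\ref{sec:generic} and the results on KDEs in Section \ref{sec:kde}. Section \ref{sec:main}
combines them into the main theorem, and Section \ref{sec:comp} relates statement and proof to
earlier work. The proofs are collected in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

The notions in this section are those of \cite{St15,SST}. We fix a norm $\snorm\cdot$ on $\Rd$
and write $B(x,r)$ for its closed balls and $\dist$ for the induced distance between points or
sets. Moreover, $\tnorm\cdot$ is the Euclidean norm, $\vol_d$ is the volume of the Euclidean unit
ball, and $\mu$ is the Lebesgue measure.

Let $P$ be a distribution on a compact $X\subset\Rd$ with Lebesgue density $h$. For $\rho>0$,
the \emph{level set} $M_\rho$ is the support of the measure $\mu(\,\cdot\,\cap\{h\geq\rho\})$,
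and for $\rho\leq0$ we put $M_\rho:=X$. These sets are compact and decrease in $\rho$. For
$\rho>0$ we have $M_\rho\subset\supp P$, and $h<\rho$ holds almost everywhere outside $M_\rho$.

\begin{assumption}{P}
The set $X$ is compact and connected, and it contains $B(x,2)$ for all $x\in\supp P$. For every
$\rho>0$ we have $h\geq\rho$ almost everywhere on $M_\rho$.
\end{assumption}

The last condition is one half of the normality assumed in \cite{SST}. We do not need the other
half. For $A\subset X$ and $r>0$, the \emph{tube} and the \emph{trim} of $A$ are
\[
 A^{+r}:=\{x\in X:\dist(x,A)\leq r\}\,,\qquad\qquad A^{-r}:=X\setminus(X\setminus A)^{+r}\,.
\]
Both are monotone in $A$, we have $A^{-r}\subset A\subset A^{+r}$, and tubes are closed and
commute with finite unions. For $\tau>0$, call two points of $A$ equivalent if a finite chain in
$A$ with steps of length less than $\tau$ joins them. The equivalence classes are the
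\emph{$\tau$-components} of $A$. Distinct $\tau$-components have distance at least $\tau$, and
for $A\subset A'$ each $\tau$-component of $A$ lies in one of $A'$.

The next two assumptions involve constants $\gamma\in(0,1]$, $\cthick\geq1$, and
$\dthick\in(0,1]$. We put $\psi(r):=3\cthick r^\gamma$ and say that $M_\rho$ is
\emph{$r$-thick} if
\[
 M_\rho\subset(M_\rho^{-r})^{+\cthick r^\gamma}\,.
\]

\begin{assumption}{M}
Assumption P holds, and there are levels $0\leq\rs<\rss$ such that $M_\rss$ has exactly two
connected components $A^1$ and $A^2$ and, for all $\rho\in[0,\rss]$:
\begin{enumerate}
\item Each connected component of $M_\rho$ contains $A^1$ or $A^2$.
\item $M_\rho$ is connected if $\rho<\rs$, and it has two connected components if $\rho>\rs$.
\item $M_\rho$ is $r$-thick for all $r\in(0,\dthick]$.
\end{enumerate}
\end{assumption}

For $\rho\in(\rs,\rss]$ we then denote the connected component of $M_\rho$ containing $A^i$ by
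$A^i_\rho$. The \emph{clusters} and their separation function are
\[
 A_i^*:=\bigcup_{\rho\in(\rs,\rss]}A^i_\rho\,,\qquad\qquad
 \tau^*(t):=\tfrac13\dist\bigl(A^1_{\rs+t},A^2_{\rs+t}\bigr)\,,\quad t\in(0,\rss-\rs]\,.
\]
Since $A^i_\rho$ decreases in $\rho$, the function $\tau^*$ is increasing. Distributions without
a split are described as follows.

\begin{assumption}{S}
Assumption P holds, and there is a $\rho_*\geq0$ such that, for all $\rho\geq\rho_*$ and
$r\in(0,\dthick]$:
\begin{enumerate}
\item $M_\rho$ is connected or empty.
\item If $M_\rho^{-r}\neq\emptyset$, then $M_\rho$ is $r$-thick.
\item If $M_\rho^{-r}=\emptyset$ and $\tau>2\cthick r^\gamma$, then each non-empty subset of
$M_\rho^{+r}$ has only one $\tau$-component.
\end{enumerate}
\end{assumption}

\section{Guarantees for the Generic Algorithm}\label{sec:generic}

The results of this section are deterministic. We fix $\tau,\e>0$, a start level $\rho_0\geq0$,
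and a decreasing family $(L_\rho)_{\rho\geq0}$ of measurable subsets of $X$. The
\emph{surviving components} at level $\rho$ are the elements of
\[
 \surv\rho:=\bigl\{B: B\text{ is a $\tau$-component of }L_\rho\text{ and }
 B\cap L_{\rho+2\e}\neq\emptyset\bigr\}\,.
\]
With this notation, \cite[Algorithm 1]{SST} takes the form of Algorithm \ref{algo}.

\begin{algorithm}[ht]
\caption{Scanning the levels for a split}\label{algo}
\begin{algorithmic}[1]
\STATE Find the first level $s$ among $\rho_0,\rho_0+\e,\rho_0+2\e,\dots$ with $|\surv s|\neq1$.
\IF{$|\surv{s+3\e}|>1$}
\STATE \textbf{return} $\rout=s+3\e$ and the elements of $\surv{s+3\e}$.
\ELSE
\STATE \textbf{return} $\rout=\rho_0$ and the set $L_{\rho_0}$.
\ENDIF
\end{algorithmic}
\end{algorithm}

All we will know about the sets $L_\rho$ is that, for some $r\in(0,\dthick]$,
\begin{equation}\label{uq}
 M_{\rho+\e}^{-r}\subset L_\rho\subset M_{\rho-\e}^{+r}\,,\qquad\qquad\rho\geq\rho_0\,.
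\end{equation}
The first theorem, which is \cite[Theorem 3.2]{SST}, says that no false split is reported.

\begin{theorem}\label{thm:single}
Suppose that Assumption S and \eqref{uq} hold, that $\rho_0\geq\rho_*$, and that
$\tau>2\cthick r^\gamma$. Then $|\surv\rho|\leq1$ for all $\rho\geq\rho_0$. Hence Algorithm
\ref{algo} returns $\rho_0$ and $L_{\rho_0}$ whenever it terminates, and it does terminate if $h$
is bounded.
\end{theorem}

The second theorem says that a true split is found. It corresponds to \cite[Theorem 3.1]{SST},
whose proof is delegated there to \cite[Theorem 2.9]{St15}.

\begin{theorem}\label{thm:split}
Suppose that Assumption M and \eqref{uq} hold, and that $\e^*$ satisfies
\[
 \e\leq\e^*\leq(\rss-\rs)/9\,,\qquad \psi(r)<\tau\leq\tau^*(\e^*)\,,\qquad
 \rho_0\leq\rs+\e^*+2\e\,.
\]
Then Algorithm \ref{algo} returns a level $\rout$ and exactly two sets, which can be numbered
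$B_1,B_2$ in such a way that
\begin{gather}
 \rs+2\e\leq\rout\leq\rs+\e^*+5\e\,,\label{res-level}\\
 \tau-\psi(r)<3\tau^*(\rout-\rs+\e)\,,\label{res-sep}\\
 \sum_{i=1}^2\mu(B_i\symdif A_i^*)\leq
 2\sum_{i=1}^2\mu\bigl(A_i^*\setminus(A^i_{\rout+\e})^{-r}\bigr)
 +\mu\bigl(M_{\rout-\e}^{+r}\setminus\{h>\rs\}\bigr)\,.\label{res-sets}
\end{gather}
\end{theorem}

To find further splits, \cite{SST} restarts the algorithm on the families $(L_\rho\cap B_i)_\rho$.
This is justified by \cite[Theorem 3.4]{SST}, which we state next. The main theorem does not
depend on it, but our method gives it at little extra cost.

\begin{theorem}\label{thm:rec}
In the situation of Theorem \ref{thm:split} the following statements hold:
\begin{enumerate}
\item The $\tau$-components of $M_\rss^{-r}$ are the two sets $V_i:=(A^i)^{-r}$.
\item For $\rho\in[\rout,\rss-3\e]$, the set $\surv\rho$ has exactly two elements
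$B_1^\rho,B_2^\rho$, and they can be numbered so that $V_i\subset B_i^\rho\subset B_i$.
\item Let $\rda\in[\rs+\e^*+6\e,\rss-5\e]$, and let $M_{i,\rho}$ be the level sets of the finite
measure $P(\,\cdot\,\cap A^i_\rda)$. Then, for all $\rho\geq\rda+4\e$, we have
$L_\rho\cap B_i\subset B_i^{\rda+2\e}$ and
\[
 M_{i,\rho+\e}^{-r}\subset L_\rho\cap B_i\subset M_{i,\rho-\e}^{+r}\,.
\]
\end{enumerate}
\end{theorem}

As in the proofs of \cite{SST}, the restricted measures in \emph{iii)} are not normalized, so that
their levels are on the same scale as those of $P$.

\section{Level Set Inclusions for Kernel Density Estimators}\label{sec:kde}

We now turn to estimates that satisfy \eqref{uq}. Let $K:\Rd\to[0,\infty)$ be a bounded Borel
function with integral $1$, and put $K_\delta:=\delta^{-d}K(\,\cdot\,/\delta)$. For a data set
$D=(x_1,\dots,x_n)\in X^n$ and $\delta,\sigma>0$ we define
\begin{gather}
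 \hdd(x):=\frac1n\sum_{i=1}^nK_\delta(x-x_i)\,,\qquad\qquad
 \hpd(x):=\int_\Rd K_\delta(y)\,h(x-y)\,dy\,,\nonumber\\
 L_{D,\rho}:=\{x_i:\hdd(x_i)\geq\rho\}^{+\sigma}\,.\label{Lrho}
\end{gather}
The following conditions are imposed on the kernel in \cite[Theorem 5.1]{SST}. Symmetry and
positivity near the origin, which are also assumed there, will not be needed.

\begin{assumption}{K}
There is a $c>0$ with $K(x)\leq c\,e^{-\tnorm x}$ for all $x\in\Rd$. Moreover, there are
$\delta_0\in(0,1]$, $A_0>0$, $a\geq0$, and $\nu\geq1$ such that, for all $\delta\in(0,\delta_0]$,
$\eta\in(0,1]$, and all distributions $Q$ on $\Rd$, the class
\[
 \mathcal F_\delta:=\bigl\{\delta^dK_\delta(x-\cdot\,)/\inorm K: x\in X\bigr\}
\]
can be covered by at most $(A_0\delta^{-a}/\eta)^\nu$ closed balls of radius $\eta$ in $L_2(Q)$.
\end{assumption}

Below, a \emph{kernel constant} is a number in $[1,\infty)$ that depends only on $d$,
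$\inorm K$, $A_0$, $a$, and $\nu$. For $n\geq1$, $\vs\geq1$, and $\delta>0$ we abbreviate
\[
 \ell:=|\log\delta|\,,\qquad\qquad\theta:=\frac{\vs+\ell}{n\delta^d}\,.
\]
The next theorem is the only probabilistic ingredient.

\begin{theorem}\label{thm:conc}
Let Assumption K hold and let $h$ be bounded. There is a kernel constant $C_1$ such that, whenever
$\delta\leq\min\{e^{-1},\delta_0,\inorm h^{1/(2a+d)}\}$ and $\theta\leq\inorm h$, we have
\[
 P^n\Bigl(D:\sup_{x\in X}|\hdd(x)-\hpd(x)|<C_1\sqrt{\inorm h\,\theta}\Bigr)\geq1-e^{-\vs}\,.
\]
\end{theorem}

To pass from this bound to \eqref{uq}, the part of $K_\delta$ outside $B(0,\sigma)$ has to be
negligible. We write $b:=\max\{\snorm x:\tnorm x=1\}$, so that $b=1$ for the Euclidean and the
supremum norm, and require
\begin{equation}\label{cond-sigma}
 \begin{cases}
  \sigma\geq\delta & \text{if }\supp K\subset B(0,1)\,,\\
  \sigma\geq b\,\delta\ell^2\ \text{ and }\
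  \e\geq\max\{1,2d^2\vol_d\}\,c\,\delta^{\ell-d} & \text{otherwise.}
 \end{cases}
\end{equation}
In addition, for a constant $C$ we consider bandwidths in the range
\begin{equation}\label{cond-delta}
 0<\delta\leq\min\biggl\{e^{-1},\ \delta_0,\ \frac{4\inorm K}{\inorm h},\
 \frac{\inorm h^{1/(2a+d)}}{C}\biggr\}\,.
\end{equation}

\begin{theorem}\label{thm:incl}
Let Assumptions P and K hold and let $h$ be bounded. There is a kernel constant $C_2$ with the
following property. If $\sigma\leq1/2$, if \eqref{cond-sigma} holds, and if \eqref{cond-delta}
holds for $C=C_2$, then every $D\in X^n$ with $\sup_{x\in X}|\hdd(x)-\hpd(x)|<\e/2$ satisfies
\[
 M_{\rho+\e}^{-2\sigma}\subset L_{D,\rho}\subset M_{\rho-\e}^{+2\sigma}\,,\qquad\qquad\rho\geq\e\,.
\]
\end{theorem}

\section{Finite Sample Analysis of KDE-based Clustering}\label{sec:main}

Putting the last two sections together gives the main theorem, \cite[Theorem 5.1]{SST}.

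\begin{theorem}\label{thm:main}
Let Assumptions P and K hold and let $h$ be bounded. There is a kernel constant $C$ with the
following property. Let $n\geq1$ and $\vs\geq1$, and let $\delta,\sigma,\e,\tau,\rho_0$ satisfy
\eqref{cond-sigma}, \eqref{cond-delta}, and
\[
 \theta\leq\inorm h\,,\qquad \e\geq C\sqrt{\inorm h\,\theta}\,,\qquad 2\sigma\leq\dthick\,,\qquad
 \tau>\psi(2\sigma)\,,\qquad\rho_0\geq\e\,.
\]
Run Algorithm \ref{algo} on the sets \eqref{Lrho}. Then, with probability $P^n$ at least
$1-e^{-\vs}$, the following statements hold:
\begin{enumerate}
\item If Assumption S is satisfied and $\rho_0\geq\rho_*$, then $\rho_0$ and $L_{D,\rho_0}$ are
returned, and for $\hat M:=\bigcup_{\rho>\rho_*}M_\rho$ we have
\begin{equation}\label{res-single}
 \mu\bigl(L_{D,\rho_0}\symdif\hat M\bigr)\leq
 \mu\bigl(M_{\rho_0-\e}^{+2\sigma}\setminus\hat M\bigr)
 +\mu\bigl(\hat M\setminus M_{\rho_0+\e}^{-2\sigma}\bigr)\,.
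\end{equation}
\item If Assumption M is satisfied,
\begin{equation}\label{estar}
 \e+\inf\bigl\{t\in(0,\rss-\rs]:\tau^*(t)\geq\tau\bigr\}\leq\e^*\leq(\rss-\rs)/9\,,
\end{equation}
and $\rho_0\leq\rs+\e^*+2\e$, then a level $\rout$ and exactly two sets $B_1,B_2$ are returned.
Suitably numbered, they satisfy \eqref{res-level}, \eqref{res-sep}, and \eqref{res-sets} with
$r=2\sigma$.
\end{enumerate}
\end{theorem}

The results on consistency, rates, and bandwidth selection in \cite[Section 5]{SST} are deduced
there from this theorem by choosing the parameters and, for the last of them, by a union bound.
We do not repeat these deductions.

\section{Comparisons}\label{sec:comp}

We first check that Theorem \ref{thm:main} has the strength of \cite[Theorem 5.1]{SST}. We then
compare the proofs and name the sources of the ideas we use.

\textbf{The statement.} For an unspecified constant $C$, the original theorem assumes
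\eqref{cond-delta} and
\[
 \frac{\vs\ell}{n\delta^d}\leq\frac{\inorm h}{C}\,,\qquad\qquad
 \e\geq\frac C2\sqrt{\frac{\inorm h\,\vs\ell}{n\delta^d}}\,.
\]
Since $\vs+\ell\leq2\vs\ell$, these conditions with $3C$ in place of $C$ imply ours. Two further
differences are corrections.

First, \cite[Theorem 5.1]{SST} states no upper bound on $\rho_0$ in \emph{ii)}, although its proof
uses a result that requires $\rho_0\leq\rs$. Our weaker condition $\rho_0\leq\rs+\e^*+2\e$ loses
nothing, because the conclusion implies it: if two sets are returned, then
$\rho_0+3\e\leq\rout$, and \eqref{res-level} applies.

Second, the factor $b$ in \eqref{cond-sigma} is absent from \cite{SST}, where the tails of $K$ are
computed for Euclidean balls, see \cite[Lemma 4.2]{SST}. It only adds a restriction if both $b>1$
and $\supp K\not\subset B(0,1)$. Appendix \ref{sec:example} shows that in this case the theorem
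can fail without it.

\textbf{The geometric argument.} In \cite{St15,SST}, the connected components of $M_\rho$ are
first related to the $\tau$-components of $M_\rho^{-r}$ and $M_\rho^{+r}$. The former are then
related to the $\tau$-components of the estimates, and different levels are linked by commutative
diagrams of cell relating maps. We know of no other proof. Later work such as \cite{HaCaYa19}
builds on these results.

Our Lemma \ref{lem:cover} is a relative of \cite[Theorem 2.8]{St15} and
\cite[Theorem 8.6]{SST}, and it uses the same triangle inequality. However, it places a connected
component of $M_{\rho+\e}$ directly into the tube of a $\tau$-component of $L_\rho$. The components
of the trimmed and enlarged level sets therefore never enter the proof of Theorem \ref{thm:main},
and two fixed points replace all maps between levels. The idea that a true level set sandwiched
between two estimates filters out spurious components is also familiar from persistence, see
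\cite{CGOS13,BoMuTa17}. Describing a cluster tree by the levels at which pairs of points
separate is the merge height viewpoint of \cite{ElBeWa15}. The measure estimate \eqref{res-sets}
is due to \cite{St15}, and our proof of Theorem \ref{thm:incl} condenses that of
\cite[Theorem 4.3]{SST}.

\textbf{The probabilistic argument.} Bounds like Theorem \ref{thm:conc} are known, including the
additive form $\vs+\ell$, see \cite{KSRW19}. Both \cite{SST} and \cite{KSRW19} obtain them from
\cite{Bo02} and \cite{GiGu01}. The elementary inequality of \cite{Po26} avoids chaining as well, but
it concerns VC-subgraph classes and has $\log n$ in place of $\ell$, so it does not give Theorem
\ref{thm:main}. The devices in our proof are classical. For chaining with moments see
e.g.~\cite{Di15}. Bounding the random radius by the supremum itself and solving for the latter
appears in \cite{Ru99,GiGu01}, and the inequality $f^2\leq f$ underlies relative deviation bounds
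such as \cite{Pa02}. Using this inequality spares us the contraction principle, and solving for the
$\vs$-th moment instead of the mean spares us the concentration inequality.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:generic}}

Throughout this subsection we write $w:=\cthick r^\gamma$. Then $r\leq w$, and in all three
theorems we have $\tau>2w$.

\begin{lemma}\label{lem:cover}
Let $\tau>2w$ and $L\subset X$, and let $A\subset L^{+w}$ be non-empty and connected. Then $L$ has
a $\tau$-component $B$ with $A\subset B^{+w}$ and $L\cap A^{+w}\subset B$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:cover}}
The $\tau$-components of $L$ are at least $\tau$ apart, so there are only finitely many of them in
the compact set $X$. Their $w$-tubes are closed, pairwise disjoint, and cover $A$. Since $A$ is
connected, it lies in one of these tubes, say $B^{+w}$. Every $x\in L\cap A^{+w}$ then satisfies
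$\dist(x,B)\leq2w<\tau$, and hence $x\in B$.
\end{proofof}

The lemma is used through the following consequence of \eqref{uq}: if $\rho\geq\rho_0$ and
$M_{\rho+\e}$ is $r$-thick, then
\begin{equation}\label{sandwich}
 M_{\rho+\e}\subset L_\rho^{+w}\qquad\text{ and }\qquad
 L_{\rho+2\e}\subset L_\rho\cap M_{\rho+\e}^{+w}\,.
\end{equation}

\begin{proofof}{Theorem \ref{thm:single}}
Let $\rho\geq\rho_0$. It suffices to show that $L_{\rho+2\e}$ is empty or lies in a single
$\tau$-component of $L_\rho$. If $M_{\rho+\e}^{-r}\neq\emptyset$, this follows from
\eqref{sandwich} and Lemma \ref{lem:cover} for $A=M_{\rho+\e}$. Otherwise it follows from
$L_{\rho+2\e}\subset M_{\rho+\e}^{+r}$ and part \emph{iii)} of Assumption S. Finally, if $h$ is
bounded, then \eqref{uq} gives $L_\rho=\emptyset$ for large $\rho$, and the scan stops.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:split}}
Since $\tau^*$ is increasing, we have
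\begin{equation}\label{apart}
 \dist\bigl((A^1_t)^{+r},(A^2_t)^{+r}\bigr)\geq3\tau-2r>\tau\,,\qquad\qquad t\in[\rs+\e^*,\rss]\,.
\end{equation}
By thickness, there is a point $z_i\in M_\rss^{-r}$ with $\dist(z_i,A^i)<\tau$. It belongs to
$A^1\cup A^2$, and thus $z_i\in A^i$ by \eqref{apart}. We keep $z_1$ and $z_2$ fixed.

\emph{The surviving components.} Let $\rho\in[\rho_0,\rss-3\e]$. Then
$z_i\in M_{\rho+3\e}^{-r}\subset L_{\rho+2\e}\subset L_\rho$. We denote the $\tau$-component of
$L_\rho$ containing $z_i$ by $B_i^\rho$, and note that it survives. If $A$ is the connected
component of $M_{\rho+\e}$ containing $z_i$, then \eqref{sandwich} and Lemma \ref{lem:cover} give
\begin{equation}\label{track}
 A\subset(B_i^\rho)^{+w}\qquad\text{ and }\qquad L_\rho\cap A^{+w}\subset B_i^\rho\,,
\end{equation}
because the component provided by the lemma contains $z_i\in L_\rho\cap A$. Each connected
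component of $M_{\rho+\e}$ contains $z_1$ or $z_2$, so \eqref{sandwich} and \eqref{track} imply
$L_{\rho+2\e}\subset B_1^\rho\cup B_2^\rho$. Consequently,
\begin{equation}\label{two}
 \surv\rho=\{B_1^\rho,B_2^\rho\}\,,\qquad\qquad\rho\in[\rho_0,\rss-3\e]\,,
\end{equation}
where the two sets may coincide. They do coincide if $\rho+\e<\rs$, since then $A=M_{\rho+\e}$ in
\eqref{track} contains both points. On the other hand, for $\rs+\e^*\leq t\leq\rho-\e$ we have
$L_\rho\subset(A_t^1)^{+r}\cup(A_t^2)^{+r}$, and \eqref{apart} yields
\begin{equation}\label{inside}
 B_i^\rho\subset(A_t^i)^{+r}\,.
\end{equation}
In particular, $B_1^\rho\neq B_2^\rho$ if $\rho\geq\rs+\e^*+\e$.

\emph{The returned level.} By the assumption on $\rho_0$, one of the levels $\rho_0+k\e$, $k\geq0$,
lies in $[\rs+\e^*+\e,\,\rs+\e^*+2\e]$. In view of \eqref{two}, the scan therefore stops at a level
$s$ with $B_1^s\neq B_2^s$ and $\rs-\e\leq s\leq\rs+\e^*+2\e$. The points $z_1,z_2$ remain in
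different $\tau$-components of the smaller set $L_{s+3\e}$, and \eqref{two} applies at this level
because $s+6\e\leq\rs+9\e^*\leq\rss$. Hence the algorithm returns $\rout=s+3\e$ and the two sets
$B_i:=B_i^{\rout}$. This proves \eqref{res-level}. Moreover, the first inclusion in \eqref{track}
gives
\[
 \tau\leq\dist(B_1,B_2)\leq\dist\bigl(A^1_{\rout+\e},A^2_{\rout+\e}\bigr)+2w
 =3\tau^*(\rout-\rs+\e)+2w\,,
\]
and \eqref{res-sep} follows from $2w<\psi(r)$.

\emph{The returned sets.} Put $G_i:=(A^i_{\rout+\e})^{-r}$. By \eqref{uq} and \eqref{track} we have
$G_i\subset L_\rout\cap A^i_{\rout+\e}\subset B_i$. As $B_1$ and $B_2$ are disjoint, both
$A_i^*\setminus B_i$ and $A_i^*\cap B_{3-i}$ are contained in $A_i^*\setminus G_i$. This shows
\[
 \sum_{i=1}^2\mu(B_i\symdif A_i^*)\leq2\sum_{i=1}^2\mu(A_i^*\setminus G_i)
 +\mu\bigl((B_1\cup B_2)\setminus(A_1^*\cup A_2^*)\bigr)\,.
\]
Now \eqref{res-sets} follows, since $B_1\cup B_2\subset M_{\rout-\e}^{+r}$ and since
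$A_1^*\cup A_2^*=\bigcup_{k\geq1}M_{\rs+1/k}$ contains almost all of $\{h>\rs\}$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:rec}}
We keep the notation of the previous proof.

\emph{i).} By \eqref{apart} we have $V_i=M_\rss^{-r}\cap A^i$. These two sets cover $M_\rss^{-r}$,
contain $z_1$ and $z_2$, respectively, and are more than $\tau$ apart. Lemma \ref{lem:cover} for
$L=M_\rss^{-r}$ and $A=A^i$ shows that each of them lies in a single $\tau$-component.

\emph{ii).} We have $V_i\subset L_\rho\cap A^i_{\rho+\e}\subset B_i^\rho$ by \eqref{uq} and
\eqref{track}, and $B_i^\rho\subset B_i$ by $L_\rho\subset L_\rout$. Now apply \eqref{two}.

\emph{iii).} Let $x\in L_\rho\cap B_i$. Since $\rho\geq\rda+4\e$, the $\tau$-component of $x$ in
$L_{\rda+2\e}$ survives. It is contained in $B_i$, so by \emph{ii)} it equals $B_i^{\rda+2\e}$.
This is the first assertion, and \eqref{inside} further gives $x\in(A^i_\rda)^{+r}$.

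For $t\geq\rda$, almost all of $\{h\geq t\}$ lies in $A^1_\rda\cup A^2_\rda$. Taking supports, we
find $M_t=M_{1,t}\cup M_{2,t}$ and $M_{j,t}\subset A^j_\rda$. By \eqref{uq} there is thus a $j$ with
$x\in M_{j,\rho-\e}^{+r}\subset(A^j_\rda)^{+r}$, and \eqref{apart} forces $j=i$. This is the upper
inclusion. Finally, $\rda\geq\rout+\e$ and \eqref{track} give
\[
 M_{i,\rho+\e}^{-r}\subset M_{\rho+\e}^{-r}\cap A^i_\rda\subset L_\rho\cap A^i_{\rout+\e}
 \subset L_\rho\cap B_i\,,
\]
which is the lower inclusion.
\end{proofof}

\subsection{Proofs for Section \ref{sec:kde}}

We use two textbook facts about a vector $\xi=(\xi_1,\dots,\xi_n)$ of independent uniform signs
that is independent of $D\sim P^n$. For $p\geq1$, $u\in\R^n$, and a uniformly bounded class
$\mathcal F$ they read
\begin{gather}
 \snorm{\langle\xi,u\rangle}_{L_p}\leq\sqrt p\,\tnorm u\,,\label{khin}\\
 \Bigl\Vert\sup_{f\in\mathcal F}\Bigl|\sum_{i=1}^n\bigl(f(x_i)-\E_Pf\bigr)\Bigr|\Bigr\Vert_{L_p}
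 \leq2\,\Bigl\Vert\sup_{f\in\mathcal F}\Bigl|\sum_{i=1}^n\xi_if(x_i)\Bigr|\Bigr\Vert_{L_p}\,.
 \label{symm}
\end{gather}
Khintchine's inequality \eqref{khin} follows from
$\E\langle\xi,u\rangle^{2k}\leq(2k-1)!!\,\tnorm u^{2k}\leq k^k\tnorm u^{2k}$ with
$k=\lceil p/2\rceil$. The symmetrization inequality \eqref{symm} follows from Jensen's inequality
with an independent copy of $D$, see \cite[Lemma 2.3.1]{VaWe96}. Our suprema are taken over $x\in X$
of jointly Borel functions, so they are measurable for the completed product measures.

\medskip
\begin{proofof}{Theorem \ref{thm:conc}}
Put $U:=\delta^{-d}\inorm K$, $v:=\inorm h/U$, and $A:=A_0\delta^{-a}$. Every
$f\in\mathcal F_\delta$ satisfies $0\leq f\leq1$ and $\E_Pf\leq v$. For every $\eta>0$ and every $Q$,
the class is covered by at most $(1+A/\eta)^\nu$ balls of radius $\eta$ in $L_2(Q)$, since for
$\eta>1$ one ball suffices. We define
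\[
 Z:=\sup_{f\in\mathcal F_\delta}\Bigl|\sum_{i=1}^n\bigl(f(x_i)-\E_Pf\bigr)\Bigr|\,,\qquad
 R:=\sqrt{nv+Z}\,,\qquad H:=\vs+2\nu\log\bigl(2+2A/\sqrt v\bigr)\,.
\]

Let us first fix $D$ and consider $T:=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F_\delta\}$. Because of
$f^2\leq f$, every $u\in T$ satisfies $\tnorm u\leq R$. We apply the covering bound to the empirical
measure with $\eta=2^{-j}R/\sqrt n\geq2^{-j}\sqrt v$. For each $j\geq1$ this gives a Euclidean
$2^{-j}R$-net $T_j$ of $T$ with
\[
 |T_j|\leq\bigl(1+2^jA/\sqrt v\bigr)^\nu\leq e^{jH/2}\,,
\]
and for $j=0$ we take $T_0:=\{0\}$. If $u_j\in T_j$ is a point nearest to $u\in T$, then
$u=\sum_{j\geq1}(u_j-u_{j-1})$. As $u$ varies, the $j$-th increment ranges over a set $W_j$ of at
most $e^{jH}$ vectors, each of length at most $3\cdot2^{-j}R$. We bound a maximum of $p$-th powers by
their sum and use \eqref{khin} with $p:=jH\geq\vs$. This yields
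\[
 \Bigl\Vert\max_{y\in W_j}|\langle\xi,y\rangle|\Bigr\Vert_{L_\vs}
 \leq|W_j|^{1/p}\sqrt p\cdot3\cdot2^{-j}R\leq3e\,2^{-j}\sqrt{jH}\,R\,.
\]
Summing over $j$ and using $3e\sum_{j\geq1}2^{-j}\sqrt j\leq3e\sqrt2\leq12$, we obtain
\begin{equation}\label{chain}
 \Bigl\Vert\sup_{u\in T}|\langle\xi,u\rangle|\Bigr\Vert_{L_\vs}\leq12\sqrt H\,R\,,
\end{equation}
where the norms are taken with respect to $\xi$ only.

Now let $D$ be random and put $m:=\snorm Z_{L_\vs}\leq n$. By \eqref{symm}, \eqref{chain}, and
$\snorm R_{L_\vs}^2\leq\snorm{R^2}_{L_\vs}\leq nv+m$, we have
\[
 m\leq24\sqrt{H(nv+m)}\,,\qquad\text{ and hence }\qquad m\leq24\sqrt{nvH}+576H\,.
\]
Markov's inequality gives $P^n(Z>em)\leq e^{-\vs}$. With probability at least $1-e^{-\vs}$ we thus
have
\[
 \sup_{x\in X}|\hdd(x)-\hpd(x)|=\frac{UZ}n\leq24e\sqrt{\inorm h\,\frac{UH}n}+576e\,\frac{UH}n\,.
\]
Finally, $\inorm h\geq\delta^{2a+d}$ implies $A/\sqrt v\leq A_0\inorm K^{1/2}\delta^{-2a-d}$. Since
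$\ell\geq1$, it follows that $UH/n\leq C'\theta$ for a kernel constant $C'$, and
$\theta\leq\sqrt{\inorm h\,\theta}$ finishes the proof.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:incl}}
We claim that, for all $x,y\in\Rd$ and $t\geq0$,
\begin{align}
 \snorm y>\sigma\quad&\Longrightarrow\quad K_\delta(y)\leq\e\,,\label{t0}\\
 h\geq t\text{ a.e.~on }B(x,\sigma)\quad&\Longrightarrow\quad\hpd(x)\geq t-\e/2\,,\label{t1}\\
 h\leq t\text{ a.e.~on }B(x,\sigma)\quad&\Longrightarrow\quad\hpd(x)\leq t+\e/2\,.\label{t2}
\end{align}
If $\supp K\subset B(0,1)$, this is clear, as $K_\delta$ is then a probability density on
$B(0,\sigma)$. We treat the other kernels after deriving the inclusions.

\emph{The inclusions.} Let $x\in M_{\rho+\e}^{-2\sigma}$. By Assumption P, the ball $B(x,2\sigma)$
lies in $X$, hence in $M_{\rho+\e}$, and $h\geq\rho+\e$ holds almost everywhere on it. By
\eqref{t1} we get $\hdd>\rho$ on all of $B(x,\sigma)$. In particular $\hdd(x)>\e$, so by \eqref{t0}
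this ball contains a sample. Hence $x\in L_{D,\rho}$.

For the upper inclusion, let $x_i$ be a sample with $\hdd(x_i)\geq\rho$. Then
$\hpd(x_i)>\rho-\e/2$, and by \eqref{t2} we have $h>\rho-\e$ on a subset of $B(x_i,\sigma)$ of
positive measure. This ball therefore meets $M_{\rho-\e}$, and all of its points are within distance
$2\sigma$ of $M_{\rho-\e}$.

\emph{The tails.} Assume now that $\supp K\not\subset B(0,1)$. We put $\beta:=c\,\delta^{\ell-d}
=c\,\delta^{-d}e^{-\ell^2}\leq\e$ and $E:=\{y:\tnorm y>\delta\ell^2\}$. Then $E$ contains the
complement of $B(0,\sigma)$, and $K_\delta\leq\beta$ on $E$. This gives \eqref{t0}. For \eqref{t1}
and \eqref{t2} it suffices to show $t\kappa\leq\e/2$ and $J\leq\e/2$, respectively, where
\[
 \kappa:=\int_EK_\delta(y)\,dy\,,\qquad\qquad J:=\int_EK_\delta(y)\,h(x-y)\,dy\,.
\]
With $c_d:=d\vol_d\int_0^\infty e^{-u}(1+u)^{d-1}du$, polar coordinates and $\ell\geq1$ yield
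\[
 \kappa\leq c\,d\vol_d\,e^{-\ell^2}\int_0^\infty e^{-u}(\ell^2+u)^{d-1}\,du
 \leq c_d\,\delta\,(\delta\ell^2)^{d-1}\beta\,.
\]
If $d=1$, then $c_1=2$, and \eqref{cond-sigma} says $\beta\leq\e/4$. We have $J\leq\beta$ since $h$
integrates to $1$. For the same reason, the hypothesis of \eqref{t1} implies $2\delta t\leq1$, and
thus $t\kappa\leq\beta$. If $d\geq2$, then both $J$ and, under the hypothesis of \eqref{t1},
$t\kappa$ are at most
\[
 \inorm h\,\kappa\leq4\inorm K\,c_d\,(\delta\ell^2)^{d-1}\beta\,.
\]
Now \eqref{cond-delta} implies $(C_2\delta)^{2a+d}\leq\inorm h\leq4\inorm K/\delta$. For a
sufficiently large kernel constant $C_2$, this forces $\delta$ to be so small that the last bound is
at most $\beta/2\leq\e/2$.
\end{proofof}

\subsection{Proof for Section \ref{sec:main}}

\begin{proofof}{Theorem \ref{thm:main}}
Take $C:=\max\{2C_1,C_2\}$. By Theorems \ref{thm:conc} and \ref{thm:incl}, with probability at
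least $1-e^{-\vs}$ the decreasing family \eqref{Lrho} satisfies \eqref{uq} with $r=2\sigma$. On
this event, Theorem \ref{thm:single} gives the output claimed in \emph{i)}, and \eqref{res-single}
follows from \eqref{uq} at $\rho=\rho_0$. In \emph{ii)}, condition \eqref{estar} gives $\e\leq\e^*$
as well as a $t\leq\e^*$ with $\tau\leq\tau^*(t)\leq\tau^*(\e^*)$. Hence Theorem \ref{thm:split}
applies.
\end{proofof}

\appendix
\section{Appendix: The Dependence on the Norm}\label{sec:example}

We show that Theorem \ref{thm:main} becomes false, for every value of $C$, if the factor $b$ is
deleted from \eqref{cond-sigma}. Let $d=1$, $\snorm x:=20|x|$, $X:=[-1,2]$, and
$K(x):=e^{-|x|}/2$, and let $P$ be uniform on $[0,1]$. Assumption S holds with $\rho_*=1/2$ and
$\gamma=\cthick=\dthick=1$, and we have $\hat M=[0,1]$. Assumption K holds with $c=1/2$, $A_0=3$,
and $a=\nu=\delta_0=1$, because $x\mapsto e^{-|x-y|/\delta}$ is $\delta^{-1}$-Lipschitz for every
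$y$. For a small fixed $\delta$ we choose
\[
 \sigma:=\delta\ell^2\,,\qquad\e:=2\delta^{\ell-1}\,,\qquad\tau:=7\sigma\,,\qquad
 \rho_0:=1-\e\,,\qquad\vs:=1\,.
\]
For all large $n$, every hypothesis of part \emph{i)} is then satisfied, except for the factor $b$.
The right-hand side of \eqref{res-single} equals $8\sigma/20$.

For $x\leq\sigma/2$ we have $\hpd(x)\leq1-e^{-\ell^2/2}/2<1-2\e$, provided that $\delta$ is small.
By Theorem \ref{thm:conc} with confidence parameter $\log n$, we have $|\hdd-\hpd|<\e$ on $X$ with
probability tending to $1$ as $n\to\infty$. On this event, no sample $x_i\leq\sigma/2$ satisfies
$\hdd(x_i)\geq\rho_0$. Hence $L_{D,\rho_0}$ misses the interval $[0,\sigma/2-\sigma/20]$, and the
left-hand side of \eqref{res-single} is at least $9\sigma/20$.

\end{document}
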